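\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{etoolbox}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\AtEndEnvironment{definition}{\qed}
\AtEndEnvironment{remark}{\qed}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CIs}{\mathrm{CI}^{\mathrm{stch}}}

\begin{document}

\title[A short proof for stitched Catoni-type confidence sequences]{A short proof of the time-uniform width bound\\ for stitched Catoni-type confidence sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G42, 62G15, 62L12}
\keywords{Confidence sequence, Infinite variance, Catoni-type estimator, Ville's inequality, Geometric mean, Stitching}

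\begin{abstract}
Wei, Stoyanov, Chen and Chen proved an explicit time-uniform bound of iterated-logarithmic order for the width of a stitched Catoni-type confidence sequence (CS). They assume only a constant conditional mean and a bounded conditional central moment of order $1+\alpha$, $\alpha\in(0,1]$. We give a simpler proof. The exponentiated Catoni score is bounded by a geometric mean whose factors depend on the candidate mean only through an additive constant. Since the geometric mean is superadditive, this constant can be varied on a single event. The proof needs no family of supermartingales indexed by the candidate mean, no analysis of roots, and no subdivision of the time blocks.

For the same CS and the same sample-size threshold, the argument also reduces the width constant by the factor $\e^{-\alpha/(2+2\alpha)}$ and the failure probability of the width bound from $\delta$ to $\delta/2$.
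\end{abstract}

\maketitle

\section{Introduction}

A mean can be estimated sequentially, with a guarantee valid at all times, even when the observations have infinite variance. For intervals of Catoni type, coverage takes a few lines to verify. The width is harder to control, because the endpoints are random and defined only implicitly. This paper simplifies the width analysis. We recall the background, describe the existing proofs, and then explain what is changed.

We write $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Logarithms are natural, and $|I|$ is the length of an interval $I$, with $|\varnothing|=0$. For a nonnegative sequence $U=(U_i)$, its geometric means are
\[
  G_t(U)=(U_1U_2\cdots U_t)^{1/t},\qquad t\in\mathbb N .
\]
Operations on sequences, such as $U+d$ for a number $d$, are termwise.

\subsection{Confidence sequences for a heavy-tailed mean}

The following notion goes back to \citet{DR}.

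\begin{definition}[Confidence sequence, CS]
Let $\delta\in(0,1)$. Adapted random intervals $\{\mathrm{CI}_t\}_{t=1}^\infty$ form a $(1-\delta)$-CS for $\mu$ if, with probability at least $1-\delta$, all of them contain $\mu$.
\end{definition}

\citet{Catoni} obtained sub-Gaussian deviations under a variance bound by passing the observations through an influence function of logarithmic growth. \citet{Chen} and \citet{NOC} treated moments of order $1+\alpha<2$, and we use the calibration of the latter paper. \citet{WR} turned Catoni's method into a CS. In the finite-variance case they reached the iterated-logarithmic rate by the stitching method of \citet{HRMS}. Stitched width bounds under infinite variance are due to \citet{Fang} and \citet{WSCC}.

Our subject is the main result of \citet[Theorem~3.7]{WSCC}. It provides a CS with coverage from $t=1$ and an explicit width bound of order $((\log\log t)/t)^{\alpha/(1+\alpha)}$, which holds simultaneously at all times beyond an explicit threshold.

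\subsection{Relation to earlier width analyses}

The established method is that of \citet[Proposition~2.4]{Catoni}. One bounds exponential moments of the score at two deterministic comparison points $\mu\pm r$, and solves an equation to find a radius $r$ at which both points are rejected. The difficulty in the sequential problem is that the right radius changes with $t$, while Ville's inequality is applied with the comparison point held fixed.

\citet[Corollary~10.2]{WR} state their stitched width bound for one time $t$. \citet[Theorem~3]{BFLS} take a union bound over all times. \citet{WSCC} construct compensated supermartingales for every candidate mean and estimate the smaller root of a power equation, as do \citet{Fang}. They then cut every time block in two, freeze the comparison points in each half at an auxiliary real time chosen to respect the threshold, and compare the radius at that time with the radius at $t$.

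We keep the following ingredients from these works. Rejection of distant candidates by monotonicity is Catoni's, and the coverage proof is that of Wang and Ramdas. The convex splitting with a parameter $u$ and the trial radius with a factor $1+\lambda$ appear in \citet{BFLS}. The calculus in Lemma~\ref{lem:deterministic} is adapted from Wei et al. Superadditivity of the geometric mean is classical \citep[Chapter~II]{HLP} and is often called Mahler's inequality. We are not aware of an earlier use of it to move the comparison point.

\subsection{Our contributions}\mbox{}

\smallskip
$\Diamond$ \ We show that one application of Ville's inequality controls the geometric means $G_t(W-y)$ for a whole interval of shifts $y$; see Lemma~\ref{lem:shift}. The comparison point can therefore follow $t$ through an entire block. Together with a pointwise bound on the influence function, this reduces the width analysis to the single chain of inequalities \eqref{eq:chain}.

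\smallskip
$\Diamond$ \ We recover every assertion of \citet[Theorem~3.7]{WSCC}, for all admissible parameters and under martingale dependence, with a smaller width constant and half the failure probability; see Theorem~\ref{thm:main}. The proof uses only Ville's inequality and elementary inequalities.

\section{Problem set-up and preliminaries}

\subsection{Problem set-up}

Fix $\alpha\in(0,1]$ and put $p=1+\alpha$. The real random variables $X_1,X_2,\ldots$ are adapted to a filtration $\{\mathcal F_t\}_{t=0}^\infty$. For an unknown $\mu\in\mathbb R$ and a known $\nu_\alpha>0$, we assume that almost surely, for each $t\in\mathbb N$,

\smallskip
\textbf{(A1)} \quad $\E[X_t\mid\mathcal F_{t-1}]=\mu$;

\smallskip
\textbf{(A2)} \quad $\E[\,|X_t-\mu|^{p}\mid\mathcal F_{t-1}]\leqslant\nu_\alpha$.

\smallskip\noindent
We also fix an error level $\delta\in(0,1)$ and parameters $u\in(0,1)$ and $\lambda\in(0,1/\alpha]$.

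\subsection{Influence function}

Let $C_\alpha=\alpha^\alpha(1-\alpha)^{(1-\alpha)/2}p^{-p/2}$, where $0^0=1$. Throughout, $\psi:\mathbb R\to\mathbb R$ is any nondecreasing function satisfying the two Catoni-type bounds
\begin{equation}\label{eq:psi}
  \e^{\pm\psi(x)}\leqslant1\pm x+C_\alpha|x|^p,\qquad x\in\mathbb R .
\end{equation}
Define
\begin{equation}\label{eq:H}
  w(z)=1+z+C_\alpha u^{-\alpha}|z|^p
  \qquad\text{and}\qquad
  H=C_\alpha^{-1/\alpha}(1-u)\frac{\lambda^{1/\alpha}}{(1+\lambda)^{1+1/\alpha}} .
\end{equation}
The first lemma converts a shift of the argument of $\psi$ into the subtraction of a constant.

\begin{lemma}\label{lem:pointwise}
For $z\in\mathbb R$ and $0\leqslant y\leqslant H$,
\[
  \exp\psi\bigl(z-(1+\lambda)y\bigr)\leqslant w(z)-y .
\]
In particular, $w(z)>H$ for every $z$.
\end{lemma}

\begin{proof}
Put $x=(1+\lambda)y$. Convexity gives $|z-x|^p\leqslant u^{-\alpha}|z|^p+(1-u)^{-\alpha}x^p$, and the definition of $H$ gives $C_\alpha(1-u)^{-\alpha}x^p=\lambda y\,(y/H)^\alpha\leqslant\lambda y$. Hence, by \eqref{eq:psi}, $\e^{\psi(z-x)}\leqslant w(z)-x+\lambda y=w(z)-y$.
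\end{proof}

\subsection{Nonnegative supermartingales and geometric means}

\begin{lemma}[\citealp{Ville}]\label{lem:ville}
If $\{M_t\}_{t=0}^\infty$ is a nonnegative supermartingale with $M_0=1$, then $\mathsf P[M_t\geqslant\e^{\ell}\text{ for some }t]\leqslant\e^{-\ell}$ for every $\ell>0$.
\end{lemma}

Suppose that the variables $U_i>0$ are adapted and that $\E[U_i\mid\mathcal F_{i-1}]\leqslant q$ for a constant $q$. Taking $M_t=q^{-t}U_1\cdots U_t$, we find that with probability at least $1-\e^{-\ell}$,
\begin{equation}\label{eq:ville}
  G_t(U)\leqslant q\,\e^{\ell/t}\qquad\text{for all }t\in\mathbb N .
\end{equation}
We combine this with superadditivity: for a positive sequence $V$ and a number $d\geqslant0$,
\begin{equation}\label{eq:mahler}
  G_t(V)+d\leqslant G_t(V+d).
\end{equation}
Indeed, the ratio of the left side to the right is $G_t\bigl(\frac{V}{V+d}\bigr)+G_t\bigl(\frac{d}{V+d}\bigr)$. Each term is at most the corresponding arithmetic mean, and the two arithmetic means add up to $1$.

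\begin{lemma}[Ville's inequality with a free shift]\label{lem:shift}
Let $a,h,\ell,n>0$ be real numbers. Suppose that the variables $W_i>h$ are adapted and that $\E[W_i\mid\mathcal F_{i-1}]\leqslant1+a$. Then, with probability at least $1-\e^{-\ell}$,
\[
  G_t(W-y)\leqslant1+a-y+\frac{\ell}{t}
  \qquad\text{for all integers }t\geqslant n\text{ and all }y\in\Bigl[a+\frac{\ell}{2n},\,h\Bigr].
\]
\end{lemma}

\begin{proof}
Put $c=\ell/(2n)$. We may assume $a+c\leqslant h$, since otherwise there is no such $y$. The variables $U_i=W_i-a-c$ are then positive with conditional means at most $1-c$; in particular, $c<1$. Work on the event \eqref{eq:ville} with $q=1-c$.

For $t\geqslant n$, the number $z=\ell/t$ is at most $2c$. As $j!\geqslant2^{j-1}$, the exponential series gives $\e^z\leqslant1+z(1+c+c^2+\cdots)=1+z/(1-c)$. Thus $G_t(U)\leqslant1-c+\ell/t$. Now \eqref{eq:mahler}, with $V=W-y$ and $d=y-a-c\geqslant 0$, yields
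\[
  G_t(W-y)\leqslant G_t(U)-(y-a-c)\leqslant1+a-y+\ell/t .\qedhere
\]
\end{proof}

\subsection{Stitching method}

The CS under study is exactly that of \citet{WSCC}. Put $L_\alpha=(1+u^{-\alpha})C_\alpha\nu_\alpha$ and, for $k\in\mathbb N_0$,
\[
  t_k=\e^k,\qquad \delta_k=\frac{\delta}{(k+2)^2},\qquad \ell_k=\log\frac2{\delta_k},\qquad
  \Theta_k=\Bigl(\frac{2\ell_k}{\alpha L_\alpha t_{k+1}}\Bigr)^{1/p}.
\]
For an integer $t$ in the block $[t_k,t_{k+1})$, let
\begin{equation}\label{eq:CS}
  \CIs_t=\Bigl\{m\in\mathbb R:\ \Bigl|\sum_{i=1}^t\psi\bigl(\Theta_k(X_i-m)\bigr)\Bigr|
  \leqslant t\,C_\alpha\nu_\alpha\Theta_k^{p}+\ell_k\Bigr\}.
\end{equation}
This set is an interval because the sum, which we call the score, is nonincreasing in $m$. With $\kappa=\pi^2/3-5/2\in(1/2,1)$, the error levels satisfy
\begin{equation}\label{eq:budget}
  \sum_{k\geqslant0}\delta_k<\delta,\qquad \sum_{k\geqslant1}\delta_k=\frac{\kappa\delta}{2}.
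\end{equation}

\section{Main result and proof}

For $h>0$, and with $k=\lfloor\log t\rfloor$, define
\begin{equation}\label{eq:threshold}
  y_t=\frac{2\ell_k}{\alpha t_{k+1}}+\frac{2\ell_k+\log\kappa}{t},\qquad
  \mathcal T(h)=\{t\in\mathbb N:\ t\geqslant3,\ y_t\leqslant h\},\qquad
  \tau(h)=\min\mathcal T(h).
\end{equation}
The width bound is expressed through
\[
  A_\alpha^*=(\e\,C_\alpha\nu_\alpha)^{1/p}\Bigl(\frac2\alpha\Bigr)^{\alpha/p}(\alpha+\e^{-1}),\qquad
  B_\alpha(t,\delta)=\Bigl(\frac{2\log(\log t+2)+\log(2/\delta)}{t}\Bigr)^{\alpha/p}.
\]

\begin{theorem}[Stitched $\alpha$-Catoni-type CS]\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, the intervals \eqref{eq:CS} form a $(1-\delta)$-{\rm CS} for $\mu$. The threshold $\tau(h)$ is finite for each $h>0$ and does not increase with $h$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:width}
  |\CIs_t|\leqslant2(1+\lambda)(1+u^{-\alpha})^{1/p}A_\alpha^*\,B_\alpha(t,\delta)
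  \qquad\text{for all integers }t\geqslant\tau(H).
\end{equation}
\end{theorem}

\begin{remark}[Comparison of the statements]
The quantities $H$, $\tau$ and $B_\alpha$ are those of \citet[Theorem~3.7]{WSCC}; their condition for $t\in\mathcal T(h)$ is $y_t\leqslant h$ multiplied by $t$. They obtain \eqref{eq:width} with probability at least $1-\delta$ and with $A_\alpha^*$ replaced by
\[
  A_\alpha=(\e\nu_\alpha)^{1/p}\,2^{\alpha/p}(1-\alpha)^{\frac{1-\alpha}{2p}}\,
  \frac{\e^{\alpha/(2p)}(\alpha+\e^{-1})}{\sqrt p}.
\]
Substituting the value of $C_\alpha$ shows that $A_\alpha=\e^{\alpha/(2p)}A_\alpha^*$. Hence Theorem~\ref{thm:main} contains their theorem.
\end{remark}

We first record two deterministic facts about the numbers $y_t$.

\begin{lemma}\label{lem:deterministic}
The sequence $\{y_t\}_{t\geqslant3}$ decreases to $0$. Moreover, with $k=\lfloor\log t\rfloor$,
\begin{equation}\label{eq:radius}
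  y_t/\Theta_k\leqslant(1+u^{-\alpha})^{1/p}A_\alpha^*\,B_\alpha(t,\delta).
\end{equation}
\end{lemma}

\begin{proof}
Regard $y_t$ as a function of real $t\geqslant\e$, so that $k\geqslant1$ and $\ell_k>\log18>2$. It decreases within each block, and it tends to $0$ because $\ell_k/t_k\to0$. Its jump at $t_{k+1}$ is $2/(\alpha t_{k+1})$ times
\[
  (\alpha+\e^{-1})(\ell_{k+1}-\ell_k)-(1-\e^{-1})\ell_k<\tfrac32\cdot\tfrac23-\tfrac12\cdot2=0,
\]
where we used $\ell_{k+1}-\ell_k\leqslant2/(k+2)$. This proves the first claim.

Next put $v=t/t_{k+1}\in[\e^{-1},1)$. Dropping the negative term $\log\kappa$, we get
\[
  \frac{y_t}{\Theta_k}\leqslant L_\alpha^{1/p}\Bigl(\frac{2\ell_k}{\alpha t}\Bigr)^{\alpha/p}(\alpha+v)\,v^{-1/p}.
\]
The derivative of $(\alpha+v)v^{-1/p}$ has the sign of $v-1$, so this factor is at most $(\alpha+\e^{-1})\e^{1/p}$. Also $(\ell_k/t)^{\alpha/p}\leqslant B_\alpha(t,\delta)$, since $k\leqslant\log t$. This gives \eqref{eq:radius}.
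\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $y_t$ decreases to $0$, the threshold $\tau(h)$ is finite and nonincreasing in $h$, and $y_t\leqslant H$ for all $t\geqslant\tau(H)$. For a given block index $k$, write
\[
  Y_i=\Theta_k(X_i-\mu),\qquad b=C_\alpha\nu_\alpha\Theta_k^p,\qquad a=u^{-\alpha}b .
\]

\emph{Coverage.} By \eqref{eq:psi}, (A1) and (A2), we have $\E[\e^{\pm\psi(Y_i)}\mid\mathcal F_{i-1}]\leqslant1+b\leqslant\e^b$. Applying \eqref{eq:ville} with each sign shows that $|\sum_{i\leqslant t}\psi(Y_i)|\leqslant tb+\ell_k$ for all $t$, except with probability at most $2\e^{-\ell_k}=\delta_k$. In that case $\mu\in\CIs_t$ throughout the block. Summing over $k\geqslant0$ and using \eqref{eq:budget} proves coverage.

\emph{Width.} Let $k\geqslant1$. The variables $W_i=w(Y_i)$ exceed $H$ by Lemma~\ref{lem:pointwise}, and their conditional means are at most $1+a$. Apply Lemma~\ref{lem:shift} to them with $h=H$, $n=t_k$ and $\ell=\ell_k+\log\kappa\in(0,\ell_k)$.

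Take any integer $t\geqslant\tau(H)$ in the block. As $a+b=L_\alpha\Theta_k^p=2\ell_k/(\alpha t_{k+1})$ and $t<4t_k$,
\[
  H\geqslant y_t=a+b+\frac{\ell_k+\ell}{t}\geqslant a+\frac{\ell}{2t_k},
\]
so $y_t$ is an allowed shift. On the event of Lemma~\ref{lem:shift}, Lemma~\ref{lem:pointwise} therefore gives, for all these $t$ at once,
\begin{equation}\label{eq:chain}
  \exp\Bigl\{\frac1t\sum_{i=1}^t\psi\bigl(Y_i-(1+\lambda)y_t\bigr)\Bigr\}
  \leqslant G_t(W-y_t)\leqslant1-b-\frac{\ell_k}{t}<\exp\Bigl\{-b-\frac{\ell_k}{t}\Bigr\}.
\end{equation}
Put $r_t=(1+\lambda)y_t/\Theta_k$. By \eqref{eq:chain}, the score at $m=\mu+r_t$ is strictly below $-tb-\ell_k$. By monotonicity, no $m\geqslant\mu+r_t$ belongs to $\CIs_t$.

The function $x\mapsto-\psi(-x)$ is also nondecreasing and satisfies \eqref{eq:psi}. The same argument, applied to this function and to $-X_i$, excludes all $m\leqslant\mu-r_t$. The two exceptional events have total probability at most $2\e^{-\ell}=\delta_k/\kappa$. By \eqref{eq:budget}, these bounds sum over $k\geqslant1$ to $\delta/2$. Every $t\geqslant3$ lies in a block with $k\geqslant1$, so with probability at least $1-\delta/2$,
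\[
  \CIs_t\subseteq(\mu-r_t,\ \mu+r_t)\qquad\text{for all }t\geqslant\tau(H).
\]
Now \eqref{eq:width} follows from \eqref{eq:radius}.
\end{proof}

\begin{remark}[Almost sure shrinkage]
The exceptional probabilities $\delta_k/\kappa$ are summable. By the Borel--Cantelli lemma, the inequality in \eqref{eq:width} almost surely holds for all large $t$. This recovers the almost sure rate $\mathcal O\bigl(((\log\log t)/t)^{\alpha/p}\bigr)$ of \citet[Remark~3.8]{WSCC}. The alternative threshold given in that remark for $u\leqslant4^{-1/\alpha}$, and the comparison result in their Theorem~3.11, are separate statements based on a different moment inequality. We do not revisit them.
\end{remark}

\begin{remark}[Comparison of the proofs]
The subdivision in the earlier proof cannot simply be omitted. Suppose that each block is cut into $N$ pieces of equal logarithmic length, with the comparison points frozen on each piece. At the threshold $\tau(H)$, the calculation of Wei et al.\ then gives the constant $\e^{\alpha/(Np)}A_\alpha^*$ and the bound $N\delta/2$ on the failure probability. Their theorem is the case $N=2$, and $N=1$ misses their constant. Lemma~\ref{lem:shift} gives the constant of $N=\infty$ together with the failure probability of $N=1$, because the comparison point is moved by the deterministic inequality \eqref{eq:mahler}.
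\end{remark}

\end{document}
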